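# The Statistical Price of Risk in Multi-Agent Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-sensitive quantal response equilibria (RQRE) are a robust alternative to Nash equilibria in general-sum Markov games. The existing guarantee for learning them with linear function approximation takes an accurate estimate of the environment's risk as given. We determine how many episodes are needed when the learner must obtain that estimate by playing.

To every law-invariant risk functional we attach a modulus $\omega_H(\varepsilon)$, defined by a one-step recursion. A single algorithm learns an $\varepsilon$-RQRE in $1/\omega_H(\varepsilon/2)$ episodes, up to logarithms and a polynomial in the number of players, the feature dimension and the horizon $H$. It needs no simulator, no coverage condition and no linearity of the risk-adjusted values. A lower bound matches it, up to such factors and a constant change in $\varepsilon$, for every risk functional that is continuous along mixtures.

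For a convex risk measure the rate at small $\varepsilon$ is $\Lambda^H/\varepsilon^2$, where $\sqrt\Lambda$ is its Lipschitz constant in $L^2$. The two kinds of risk in an RQRE behave in opposite ways. Aversion to strategic risk, of any form and strength, is compatible with polynomial sample complexity. Every fixed attitude to environment risk other than neutrality requires exponentially many episodes.

## 1 Introduction

An agent in a Markov game is uncertain about the other agents and about the environment. Mazumdar, Panaganti and Shi (2025) studied agents who are boundedly rational and averse to both kinds of uncertainty. The resulting equilibria can be computed efficiently in a range of parameters that does not depend on the payoffs. This makes them an attractive target for multi-agent reinforcement learning, provided that they can be learned in large state spaces.

Gonzales, Horwitz, Mazumdar and Ratliff (2026) took up this problem for linear Markov games. Their regret bound over $K$ episodes has a polynomial $\sqrt K$ term and a term $KH\varepsilon_{\sf env}$. Here $\varepsilon_{\sf env}$ is the uniform error of an estimate of the environment risk, which their theorem assumes to be available.

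Obtaining such an estimate is the main statistical difficulty, for three reasons:

1. A nonlinear risk functional makes the action values nonlinear in the features.
2. Risk-adjusted values depend on transitions that play rarely produces, so small probabilities must be learned to relative accuracy.
3. In a general-sum game, continuation values can move erratically as data arrive, which changes the probabilities that matter.

Earlier results treat tabular models, particular risk measures, or ambiguity sets designed to preserve linearity. We ask for a general answer.

> *Given the players' attitudes to risk, how many episodes are necessary and sufficient to learn an equilibrium of a linear Markov game?*

**Contributions.**

- **One algorithm for all risk functionals.** `RQRE-BVI` learns an $\varepsilon$-RQRE in $\tilde O(\mathrm{poly}(n,d,H)/\omega_H(\varepsilon/2))$ episodes (Theorem 1). Players may be risk-averse, risk-seeking or neither, and may differ from one another. The bound does not depend on strategic risk aversion or on rationality.
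- **A matching lower bound.** For every risk functional that is continuous along mixtures, $\Omega(1/(H\omega_H(5\varepsilon)))$ episodes are necessary (Theorem 3).
- **An explicit rate.** For convex risk measures, $1/\omega_H(\varepsilon)$ equals $\Lambda^H/\varepsilon^2$ at small $\varepsilon$, up to a factor $O(H\Lambda)$ (Theorem 2).
- **A dichotomy.** A fixed environment risk functional allows sample complexity polynomial in the horizon if and only if it is the expectation (Theorem 4). For convex risk measures with $\Lambda<\infty$, a simulator restores polynomial bounds (Corollary 1).

With one player, these results cover nested risk-sensitive control and $(s,a)$-rectangular $f$-divergence robust control in linear MDPs. Appendix A discusses related work, and Appendices B and C contain the proofs.

## 2 Preliminaries

There are $n$ players, a state space $\mathcal X$, a finite joint action set $\mathcal A=\prod_i\mathcal A_i$, and a fixed initial state $x_1$. An episode has $H$ transitions, with kernels $P_h(\cdot\mid z)$ for $z=(x,a)$. Player $i$ receives rewards $r_{i,h}(z)$ and a terminal reward $r_{i,H+1}(x)$. All maps are assumed measurable. We write $D^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ for the squared Hellinger distance.

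### 2.1 Risk Functionals and Stage Objectives

**Definition 1 (Risk functional).** A *risk functional* $\rho$ assigns a number to each bounded random variable, depends only on its law, and satisfies
$$\rho(0)=0,\qquad \rho(X)-\rho(Y)\le\sup(X-Y).$$
It is a *convex risk measure* if it is concave in $X$, since larger values are better in our sign convention. It is *coherent* if it is also positively homogeneous.

The definition implies that $\rho(X+c)=\rho(X)+c$ and that $\rho$ respects first-order stochastic dominance. We write $\rho(F)$ for its value at a law $F$, and $\rho_P(X)$ to display the underlying measure. Examples include entropic risk, CVaR, optimized certainty equivalents, and worst-case expectations over absolutely continuous laws in an $f$-divergence ball.

Strategic risk and bounded rationality enter through a *stage objective* $G_i(Q,\sigma)$. This is player $i$'s evaluation of a product mixed action $\sigma$ under a payoff table $Q\in\mathbb R^{\mathcal A}$. We assume only that
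$$G_i(Q,\sigma)-G_i(Q',\sigma)\le\max_a\,(Q-Q')(a).\tag{1}$$

**Example 1.** The RQRE objective
$$G_i(Q,\sigma)=\inf_{p\in\Delta(\mathcal A_{-i})}\big\{\mathbb E_{\sigma_i\otimes p}Q+\varphi_i(p,\sigma_{-i})\big\}-\mathrm{reg}_i(\sigma_i)$$
satisfies (1) for every penalty $\varphi_i$ and regularizer $\mathrm{reg}_i$. So does $\mathbb E_\sigma Q$, which gives Nash equilibrium.

### 2.2 Risk-Sensitive Linear Markov Games

Player $i$ has an environment risk functional $\rho_i$. The values of a product Markov policy $\pi$ are given by $V^\pi_{i,H+1}=r_{i,H+1}$ and
$$Q^\pi_{i,h}(z)=r_{i,h}(z)+\rho_i\big(V^\pi_{i,h+1}(x')\big),\qquad V^\pi_{i,h}(x)=G_i\big(Q^\pi_{i,h}(x,\cdot),\pi_h(x)\big),$$
where $x'\sim P_h(\cdot\mid z)$. The policy is an *$\varepsilon$-RQRE* if no player can raise $V_{i,1}(x_1)$ by more than $\varepsilon$ by changing their own policy.

**Assumption 1.** There are known features $\phi_h(z)\in\mathbb R^d$ with $\|\phi_h(z)\|\le1$, and unknown vector measures $\mu_h$, such that $P_h(\cdot\mid z)=\langle\phi_h(z),\mu_h(\cdot)\rangle$. For every $f:\mathcal X\to[0,1]$ we have $\|\int f\,d\mu_h\|\le\sqrt d$. All values $V^\pi_{i,h}(x)$ lie in $[0,1]$.

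The last condition is the bound $0\le V\le B$ of Gonzales et al., after dividing payoffs by $B$ and rescaling $\rho_i$ and $G_i$ accordingly. Rewards may have either sign. We take them to be known, and Remark 1 treats unknown linear rewards.

### 2.3 The Detection Modulus

The following quantity measures how little evidence an error of size $\Delta$ can leave in $k$ steps of play.

**Definition 2 (Detection modulus).** A *witness* is a finite set with three probability measures $P,P^+,P^-$ and two functions $0\le X\le Y\le1$. Its *gap* is $\rho_{P^+}(Y)-\rho_{P^-}(X)$. Set $\omega_0(0)=0$ and $\omega_0(\Delta)=\infty$ for $\Delta>0$. For $k\ge1$ and $\Delta\in[0,1]$, set
$$\omega_k(\Delta)=\inf_{\text{gap}\,\ge\,\Delta}\Big\{D^2(P,P^+)+D^2(P,P^-)+\mathbb E_P\,\omega_{k-1}(Y-X)\Big\},\tag{2}$$
with $0\cdot\infty=0$. We call the expression in braces the *cost* of the witness.

An error either arises in the current transition or is inherited from the next state, and (2) charges for both. The function $\omega_k$ depends only on $\rho$, is nondecreasing, and vanishes at zero. For $k\ge1$ it is at most $2$.

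## 3 Risk-Sensitive QRE Band Value Iteration

Action values are not linear in the features, but the probabilities $P_h(V\ge t\mid z)$ are. The algorithm builds confidence bands for these probabilities and evaluates $\rho_i$ at the edges of the bands.

Like Gonzales et al., we use a stage solver. Given tables $(Q_i)_i$, it returns a product mixed action $\sigma$ from which no player can improve $G_i(Q_i,\cdot)$ by more than $\varepsilon_{\sf eq}$.

The algorithm has a batch size $N\ge3$. For a large absolute constant $c$, let
$$m=\lceil4(H+1)/\varepsilon\rceil,\qquad J=\lceil c\,d^2\log^3(dN)\rceil,\qquad\beta=c\,d\log(ndHmN/\delta).$$
Let $\lceil\cdot\rceil_m$ and $\lfloor\cdot\rfloor_m$ denote clipping to $[0,1]$ followed by rounding up or down to a multiple of $1/m$. The *width* of an interval $[a,b]\subseteq[0,1]$ is $(\sqrt b-\sqrt a)^2$.

**The subroutine $\texttt{Fit}_h(\mathcal F;\nu_1,\dots,\nu_{j-1})$.** The input is a finite family $\mathcal F$ of functions $\mathcal X\to[0,1]$ and a list of laws of $z_h$. For each $l<j$, collect $N$ fresh transitions $(z_k,x_k')$ with $z_k\sim\nu_l$, one per episode. For $f\in\mathcal F$, define the Poisson loss
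$$\ell_f(w)=\sum_k\big[p_k-f(x_k')\log p_k\big],\qquad p_k=\langle\phi_h(z_k),w\rangle.$$
We take $0\log0=0$, and $\ell_f(w)=\infty$ if some $p_k<0$. Let $\mathcal W_f$ be the set of points in the ball $\|w\|\le\sqrt d$ whose loss is within $\beta$ of the minimum over that ball. Return the intervals
$$I_f(z)=[0,1]\cap\{\langle\phi_h(z),w\rangle:w\in\mathcal W_f\}.$$

**Algorithm 1 (`RQRE-BVI`).**

*Exploration.* Set $T_h^0\equiv1$ for $h\le H$, and $T^j_{H+1}\equiv0$ for all $j$. For $j=1,\dots,HJ$ and $h=H,\dots,1$:

1. Run $\texttt{Fit}_h$ on $\{0,T^j_{h+1}\}$, using the laws of $z_h$ under the joint policies $b^1,\dots,b^{j-1}$.
2. Let $R(z)$ be the sum of the upper endpoints of the two intervals. Set $b_h^j(x)\in\arg\max_aR(x,a)$ and $T^j_h(x)=\min\{T_h^{j-1}(x),\max_aR(x,a)\}$.

Let $\mathsf d_h$ be the law of $x_h$ under a uniformly chosen $b^j$.

*Planning.* Set $\overline V_{i,H+1}=\lceil r_{i,H+1}\rceil_m$ and $\underline V_{i,H+1}=\lfloor r_{i,H+1}\rfloor_m$. For $h=H,\dots,1$:

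3. For each of the $2n$ functions $V\in\{\overline V_{i,h+1},\underline V_{i,h+1}\}_i$, consider the families $\{\mathbf 1[V\ge t]\}_t$ and $\{\mathbf 1[V<t]\}_t$, with $t\in\{1/m,\dots,1\}$. For each family $\mathcal F$ and $j=1,\dots,J$, run $\texttt{Fit}_h(\mathcal F;\nu_1,\dots,\nu_{j-1})$. Let $\nu_j$ draw $x\sim\mathsf d_h$ and take the action with the widest interval in this call. Finally, intersect the intervals over $j$.
4. The *band* of $V$ at $z$ is the set of laws on the grid that are consistent with the intervals of both families. Let $F^+$ be the stochastically largest law in the band of $\overline V_{i,h+1}$. Let $F^-$ be the smallest law in the band of $\underline V_{i,h+1}$. Set
$$\overline Q_{i,h}(z)=r_{i,h}(z)+\rho_i(F^+),\qquad\underline Q_{i,h}(z)=r_{i,h}(z)+\rho_i(F^-).$$
5. Let $\hat\pi_h(x)$ be the solver's output on $(\overline Q_{i,h}(x,\cdot))_i$. Set
$$\overline V_{i,h}(x)=\big\lceil G_i(\overline Q_{i,h}(x,\cdot),\hat\pi_h(x))\big\rceil_m,\qquad\underline V_{i,h}(x)=\big\lfloor G_i(\underline Q_{i,h}(x,\cdot),\hat\pi_h(x))\big\rfloor_m.$$

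Return $\hat\pi$.

A nonempty band has largest and smallest members, because its survival functions are closed under pointwise suprema and infima. Empty intervals or bands occur only on the failure event and may be handled arbitrarily. All functions are evaluated on demand, using convex programs in $\mathbb R^d$, enumeration of joint actions, and the stage solver.

**Theorem 1 (Upper bound).** Let Assumption 1 hold and let $\varepsilon,\delta\in(0,1)$. Let $\omega$ be the smallest value of $\omega_H(\varepsilon/2)$ among $\rho_1,\dots,\rho_n$, and suppose $\omega>0$. For a suitable $N$, Algorithm 1 uses
$$\tilde O\!\left(\frac{(n+H^2)H^5d^9}{\omega}\right)$$
episodes and returns an $(\varepsilon+H\varepsilon_{\sf eq})$-RQRE with probability at least $1-\delta$. The notation $\tilde O$ hides a fixed power of $\log(ndH/(\varepsilon\delta\omega))$.

We have not optimized the polynomial. Its role is that it is the same for all risk functionals, and that $1/\omega$ appears to the first power.

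### 3.1 Sample Complexity in Terms of Risk Preferences

Define
$$\Lambda=\sup\frac{(\rho(Y)-\rho(X))^2}{\mathbb E(Y-X)^2}\in[1,\infty],$$
where the supremum is over finitely valued $0\le X\le Y\le1$ that are not almost surely equal.

**Theorem 2 (Convex risk measures).** Let $\rho$ be a convex risk measure. If $\Lambda<\infty$, then
$$\frac{\varepsilon^2}{8H\Lambda^H}\le\omega_H(\varepsilon)\le\frac{27\,\varepsilon^2}{\Lambda^{H-1}}.$$
The first inequality holds for all $\varepsilon\le1$. The second holds for all $\varepsilon$ below a threshold depending on $\rho$ and $H$, and for all $\varepsilon\le1$ in the case of CVaR and $\chi^2$ balls. If $\Lambda=\infty$ and $H\ge2$, then $\omega_H(\varepsilon)=o(\varepsilon^2)$.

| Environment risk | $\Lambda$ |
|---|---|
| Expectation | $1$ |
| CVaR at tail level $\alpha$ | $1/\alpha$ |
| $(1-\lambda)\,\mathbb E+\lambda\,\mathrm{CVaR}_\alpha$ | $1+\lambda^2(1/\alpha-1)$ |
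| $\chi^2$ ball of radius $r$ | $1+r$ |
| Entropic risk with parameter $\tau$ | $\cosh^2(\tau/2)$ |
| KL ball of positive radius | $\infty$ |

Each entry is the supremum of the second moments of the worst-case densities. For entropic risk this is Kantorovich's inequality.

**Corollary 1 (Polynomial regimes).** Let each $\rho_i$ be a convex risk measure whose constant is at most $\Lambda<\infty$. The guarantee of Theorem 1 holds with the following sample sizes.

a. **Strategic risk only.** If every $\rho_i$ is the expectation, then $\tilde O((n+H^2)H^6d^9/\varepsilon^2)$ episodes suffice, for all stage objectives.

b. **Simulator.** If transitions can be sampled at any $(h,z)$, then $\tilde O(nH^3d^6\Lambda/\varepsilon^2)$ samples suffice.

c. **Bounded shift.** Let each $\rho_i$ be the worst-case expectation over an $f$-divergence ball. Suppose that, for every joint policy and every choice of kernels in these balls, the law of each $x_h$ has a density with second moment at most $\Gamma$ relative to its nominal law. Then $\tilde O((n+H^2)H^6d^9\Lambda\Gamma/\varepsilon^2)$ episodes suffice.

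## 4 Lower Bounds & the Limits of Risk Sensitivity

All the lower bounds use one player with two actions, known rewards, and $G(Q,\sigma)=\mathbb E_\sigma Q$. A learner *succeeds* on a class if, on every instance, it returns an $\varepsilon$-RQRE with probability at least $2/3$.

### 4.1 The Detection Modulus Is Necessary

Call $\rho$ *continuous along mixtures* if $\lambda\mapsto\rho(\lambda F+(1-\lambda)F')$ is continuous for all finitely supported laws $F,F'$ on $[0,1]$. This holds whenever $\Lambda<\infty$. If it fails, then laws arbitrarily close in total variation have risks a fixed distance apart. In that case even one-step problems cannot be learned to small error.

**Theorem 3 (Lower bound).** Let $\rho$ be continuous along mixtures and let $\varepsilon\le1/5$. Suppose that
$$K<\frac1{200H\,\omega_H(5\varepsilon)}\qquad\text{and}\qquad d\ge c\,H\log(2HK),$$
where $c$ is an absolute constant. Then no learner using $K$ episodes succeeds on the class of Assumption 1.

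Theorems 1–3 give the minimax rate $\Lambda^H/\varepsilon^2$ for convex risk measures with $\Lambda<\infty$, at small $\varepsilon$ and with $d$ as above. The remaining gap is polynomial in $n,d,H,\Lambda$ and $\log(1/\varepsilon)$.

The instances in Theorem 3 use rewards of both signs. For coherent risk measures, the base of the exponential is unchanged if negative rewards are forbidden.

**Proposition 1.** Let $\rho$ be coherent and let $0<\Lambda'<\Lambda<\infty$. There are constants $c_1,c_2>0$ with the following property. For every $H\ge2$ and all small enough $\varepsilon$, success requires $c_1\Lambda'^H/\varepsilon^2$ episodes on tabular problems with at most $H^{c_2}$ states whose only reward is a terminal reward in $[0,1]$.

### 4.2 Only Risk Neutrality Gives Polynomial Sample Complexity

The next theorem uses the customary normalization, with each reward in $[0,1]$ and values of order $H$.

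**Theorem 4 (Dichotomy).** Let $\rho$ be any risk functional other than the expectation. There is $c_\rho>0$ such that, for all large $H$, success with $\varepsilon=c_\rho H$ requires $e^{c_\rho H}$ episodes. This holds on tabular problems with $O_\rho(H)$ states per step and rewards in $[0,1]$. It remains true if a fixed bounded regularizer is added to $G$.

Corollary 1a gives the converse. A learner with exploitability regret $\mathrm{poly}(d,H)\sqrt K$ would succeed after polynomially many episodes by returning a random iterate. So for a fixed non-neutral $\rho$, no learner that sees only its own episodes has such a regret bound.

## 5 Conclusion

Up to polynomial factors, the cost of learning an RQRE in a linear Markov game is the cost of detecting an error of the same size in an uncontrolled chain. Exploration, function approximation and strategic interaction add only a polynomial. For the design of agents, strategic risk aversion can be chosen freely. Environment risk aversion is affordable in the worst case when it weakens with the horizon, as with $\Lambda=1+O(\log H/H)$.

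Several questions remain open:

- The best powers of $d$ and $H$ are unknown.
- For risk measures that are not coherent, restricting to nonnegative rewards can lower the rate. A fixed strong regularizer may also improve the dependence on $\varepsilon$.
- Our exploration is centralized, and we bound the error of the final policy rather than regret.
- Environment risks that are not law-invariant, such as Wasserstein balls, are not covered.

## Appendix A. Extended Discussion & Related Work

**Risk-averse equilibria.** Mazumdar et al. (2025) introduced the solution concept and analyzed tabular games with a simulator. Zhang and Mazumdar (2026) study stationary equilibria under monotonicity conditions. Gonzales et al. (2026) is the closest work and the source of our model. It builds on Jin et al. (2020) and Cisneros-Velarde and Koyejo (2023). We inherit the computational cost of the stage solver and do not need its solution to be unique or stable.

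**Nested risk in reinforcement learning.** Nested risk measures are developed by Ruszczyński (2010). Exponential dependence on the horizon was proved for entropic risk by Fei et al. (2020) and for iterated CVaR by Du, Wang and Huang (2023). Chen et al. (2024) treat iterated CVaR with model-based function approximation, including linear mixture models. Xu, Gao and He (2023) and Liang and Luo (2024) give tabular bounds for broader families. Lam et al. (2023) treat coherent risk with a weak simulator. Our bounds match for each continuous risk functional separately, and they hold in linear MDPs, where the kernel itself cannot be estimated.

**Robust reinforcement learning.** Lu et al. (2024) show that online robust learning can be impossible without further assumptions. He et al. (2025) obtain tabular guarantees from a bound on visitation ratios, which inspired Corollary 1c. Work with linear features commonly uses $d$-rectangular ambiguity sets, which keep the values linear (Liu and Xu, 2024). Gai and Shi (2026) study robust Markov games with linear function approximation.

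**Techniques.** Describing minimax rates by a Hellinger modulus goes back to Le Cam and to Donoho and Liu (1991). Foster et al. (2021) develop an interactive counterpart. Optimism by shifting a distribution function appears in Keramati et al. (2020).

Our likelihood analysis is standard, and the use of the previous step to control a state distribution follows Agarwal et al. (2020). The exploration phase is related to first-order regret bounds (Wagenmaker et al., 2022), policy replay (Zanette and Wainwright, 2022) and policy covers (Mhammedi et al., 2023). Lemma 2 borrows uncertainty weighting from He et al. (2022).

## Appendix B. RQRE-BVI Sample Complexity Bounds

### B.1 Proof Roadmap

Lemma 1 shows that the intervals are valid. Lemma 2 shows that, for an ordered family of targets, they have average width $\tilde O(d^2/N)$ in all but $\tilde O(d^2)$ calls. Lemma 3 transfers this accuracy from $\mathsf d_h$ to every policy. Lemma 4 converts a narrow band into a small Hellinger perturbation. An induction then bounds $\overline V-\underline V$ through (2).

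### B.2 Technical Lemmas

Fix a step $h$ and omit it from the notation. For $f:\mathcal X\to[0,1]$, let $w_f=\int f\,d\mu$ and $q_f(z)=\langle\phi(z),w_f\rangle\in[0,1]$. Define
$$\Psi(u,q)=\min\Big\{1,\frac{u^2}{q+|u|}\Big\},\qquad\Psi(0,0)=0.$$
This function is nondecreasing in $|u|$ and $1$-Lipschitz in $u$.

For $p\ge0$ and $q\in[0,1]$, the quantity $(\sqrt p+\sqrt q)^2$ lies between $\frac12(q+|p-q|)$ and $4(q+|p-q|)$. Hence
$$\tfrac14\Psi(p-q,q)\le(\sqrt p-\sqrt q)^2\le2\Psi(p-q,q),\tag{3}$$
where the second inequality requires $p\le1$.

**Lemma 1 (Confidence sets).** With probability at least $1-\delta$, the following hold in every call to `Fit` and for every $f\in\mathcal F$.

a. $w_f\in\mathcal W_f$.

b. Every $w\in\mathcal W_f$ satisfies $N\sum_{l<j}\mathbb E_{\nu_l}\Psi(\langle\phi,w-w_f\rangle,q_f)\le10\beta$.

c. Every $g:\mathcal X\to[0,1]$ satisfies $\sum_kq_g(z_k)\le2N\sum_{l<j}\mathbb E_{\nu_l}q_g+\beta$.

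*Proof.* Condition on the past, so that $f$ and the $\nu_l$ are fixed. Let $M=N(j-1)$. The case $M=0$ is trivial.

Write $q=q_f$. For a real function $p(z)$, let $\ell(p)$ be its Poisson loss, and let
$$L(p)=N\sum_l\mathbb E_{\nu_l}\Psi(p-q,q).$$
Consider one sample, with $y=f(x')$. We have $t^y\le1+y(t-1)$ for $t\ge0$. If $p(z)\ge0$ and $q(z)>0$, this gives
$$\mathbb E\big[e^{(q-p)/2}(p/q)^{y/2}\mid z\big]\le e^{(q-p)/2}(1+\sqrt{pq}-q)\le e^{-(\sqrt p-\sqrt q)^2/2}.$$
The left side is the conditional mean of this sample's factor in $e^{(\ell(q)-\ell(p))/2}$. If $q(z)=0$, then $y=0$ almost surely and the same bound holds. If $p(z)<0$, the factor is zero.

By (3), the conditional mean is always at most $1-\Psi(p-q,q)/10$. Independence gives
$$\mathbb E\,e^{(\ell(q)-\ell(p))/2}\le e^{-L(p)/10}.$$

Take a $1/M$-net of the ball, of size at most $(3\sqrt dM)^d$. Apply Markov's inequality to $p=\langle\phi,w'\rangle+1/M$ for each net point $w'$. Every $w$ in the ball has a net function with $0\le p-\langle\phi,w\rangle\le2/M$. For this function, $\ell(p)\le\ell_f(w)+2$ and $L(p)\ge L(\langle\phi,w\rangle)-2$.

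A union bound over net points, functions and calls now gives, for all $w$ in the ball,
$$\tfrac15L(\langle\phi,w\rangle)\le\ell_f(w)-\ell_f(w_f)+\beta.$$
Parts (a) and (b) follow.

For (c), a random variable $p\in[0,1]$ satisfies $\mathbb Ee^p\le e^{2\mathbb Ep}$. Apply this and Markov's inequality to each $\langle\phi,w'\rangle$ clipped to $[0,1]$. Passing from the net to $w_g$ adds at most $3$. ∎

We work on this event from now on. A *chain* is a finite family of functions $\mathcal X\to[0,1]$ that is totally ordered pointwise.

**Lemma 2 (Potential bound for a chain).** Let $\mathcal F$ be a chain and let $\nu_1,\nu_2,\dots$ be any laws of $z$. Define
$$\mathcal E_j(f)=\Big\{v:\|v\|\le2\sqrt d,\ N\sum_{l<j}\mathbb E_{\nu_l}\Psi(\langle\phi,v\rangle,q_f)\le10\beta\Big\},$$
$$\Xi_j(z)=\max_{f\in\mathcal F}\ \max_{v\in\mathcal E_j(f)}\Psi(\langle\phi(z),v\rangle,q_f(z)).$$
Then $\mathbb E_{\nu_j}\Xi_j=O(\beta d\log^2(dN)/N)$ for all but at most $J-1$ indices $j$.

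*Proof.* **Step 1: the chain has few multiplicative scales.** Go through $\mathcal F$ in increasing order and divide it into classes. Start a new class at $f$ if, for some $z$,
$$q_f(z)+1/N>2\big(q_{f_0}(z)+1/N\big),$$
where $f_0$ is the first member of the current class. For each class put $\bar q=2(q_{f_0}+1/N)$. Every member $f$ then satisfies
$$q_f\le\bar q\le2q_f+2/N.\tag{4}$$

Let $f_1\le f_2\le\cdots$ be the first members of the classes, and let $g_l=w_{f_{l+1}}-w_{f_l}$. Then $\|g_l\|\le\sqrt d$ and $\langle\phi,g_l\rangle\ge0$ everywhere. Put $B_l=N^{-2}I+\sum_{t<l}g_tg_t^\top$.

At the point $z$ that opens class $l+1$,
$$\langle\phi(z),g_l\rangle>\frac1N+\sum_{t<l}\langle\phi(z),g_t\rangle\ge\|\phi(z)\|_{B_l}.$$
Thus $\|g_l\|_{B_l^{-1}}>1$, and so $\det B_{l+1}\ge2\det B_l$. After $l$ such steps, $2^l\le(1+lN^2)^d$. There are therefore $O(d\log(dN))$ classes.

**Step 2: fix a class and a scale.** Let $s\in[1/N,1]$ be a power of $1/2$. Call $z$ *wide at $j$* if
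$$\Psi(\langle\phi(z),v\rangle,q_f(z))\ge s$$
for some $f$ in the class and some $v\in\mathcal E_j(f)$. Put $u_0(z)=\sqrt{s(\bar q(z)+s)/3}$ and $\psi=\phi/u_0$. We record two facts for members $f$ of the class.

First, if $\Psi(u,q_f)\ge s$, then $|u|\ge s$. Hence $u^2\ge s(q_f+s)\ge u_0^2$ by (4). So a wide point has $|\langle\psi,v\rangle|\ge1$ for the corresponding $v$.

Second, $u_0\le\bar q+s$. For $|u|\le u_0$ this gives $\Psi(u,q_f)\ge u^2/(2(\bar q+s))$. By monotonicity in $|u|$,
$$\Psi(\langle\phi,v\rangle,q_f)\ge\frac s6\min\{1,\langle\psi,v\rangle^2\}\quad\text{for all }v.\tag{5}$$

**Step 3: wide points are rarely common.** Call $j$ *bad* if its wide points have $\nu_j$-mass at least $240\beta/(sN)$. List the bad indices as $j_1<j_2<\cdots$. Let $\nu_l'$ be $\nu_{j_l}$ conditioned on its wide points. Define
$$A_1=\frac I{16d},\qquad A_{l+1}=A_l+\mathbb E_{\nu_l'}\frac{\psi\psi^\top}{\max\{1,\|\psi\|^2_{A_l^{-1}}\}}.$$

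Take $v\in\mathcal E_{j_l}(f)$ with $f$ in the class. By (5) and the definition of a bad index,
$$\sum_{t<l}\mathbb E_{\nu_t'}\min\{1,\langle\psi,v\rangle^2\}\le\frac{sN}{240\beta}\cdot\frac6s\cdot\frac{10\beta}N=\frac14.$$
For $t<l$, Cauchy–Schwarz and $A_t\preceq A_l$ give
$$\frac{\langle\psi,v\rangle^2}{\max\{1,\|\psi\|^2_{A_t^{-1}}\}}\le\min\{1,\langle\psi,v\rangle^2\}\,\max\{1,\|v\|^2_{A_l}\}.$$
Therefore $\|v\|_{A_l}^2\le\frac14+\frac14\max\{1,\|v\|^2_{A_l}\}$, which forces $\|v\|_{A_l}\le1$.

Every point that is wide at $j_l$ thus has $\|\psi\|_{A_l^{-1}}\ge1$. It follows that $\operatorname{tr}(A_l^{-1}(A_{l+1}-A_l))=1$, so $\det A_{l+1}\ge2\det A_l$. Since $\|\psi\|^2\le3N^2$, the existence of $l$ bad indices implies $2^l\le(1+48lN^2)^d$. There are therefore $O(d\log(dN))$ bad indices.

**Step 4: sum over classes and scales.** There are $O(d\log^2(dN))$ pairs of a class and a scale. So fewer than $J$ indices are bad for some pair. For any other $j$,
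$$\mathbb E_{\nu_j}\Xi_j\le\frac2N+\sum_{\text{classes}}\sum_s2s\cdot\frac{240\beta}{sN}=O\Big(\frac{\beta d\log^2(dN)}N\Big).\qquad∎$$

Lemma 2 is deterministic, so it applies when the chain and the laws are chosen adaptively. By Lemma 1 and (3), every interval in the $j$-th call contains $q_f(z)$ and has width at most $8\Xi_j(z)$.

**Lemma 3 (Exploration).** For every joint Markov policy $b$, every $h\le H$, and every $g:\mathcal X\to[0,1]$,
$$\mathbb E_b\,g(x_h)\le\tilde O(H^3d^3)\,\mathbb E_{\mathsf d_h}g+\tilde O(H^2d^2)/N.$$

*Proof.* The case $h=1$ is trivial. Let $u_h^j(z)$ be the upper endpoint of the interval for $f=0$ in round $j$, and let $u_h=\min_ju_h^j$.

The minimum loss for $f=0$ is zero. Hence the vector $w_g/\max\{1,\beta^{-1}\sum_kq_g(z_k)\}$ belongs to $\mathcal W_0$. By Lemma 1c, applied in each round,
$$q_g(z)\le u_h(z)\Big(1+\frac{2NHJ}\beta\,\mathbb E_{\mathsf d_{h+1}}g\Big).\tag{6}$$

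Next, for all $b$ and $t\ge h$,
$$T_h^j(x)\ge\mathbb E_b\Big[\min_{l\le j}u_t^l(z_t)\ \Big|\ x_h=x\Big].$$
This follows by induction on $j$ and backward induction on $h$. The function $T_h^{j-1}$ satisfies the bound by the induction on $j$. The function $\max_aR$ satisfies it because $R$ is at least both $u_h^j$ and the conditional mean of $T^j_{h+1}$. In particular, $\mathbb E_bu_h\le T_1^j(x_1)$ for every $j$.

For each $h$, the family $\{0\}\cup\{T^j_{h+1}\}_j$ is a chain. There are $HJ$ rounds, so some round $j$ satisfies the conclusion of Lemma 2 at every step. Write $\Xi_{h,j}$ for the function of that lemma at step $h$.

An interval of width $W$ that contains $q$ has upper endpoint at most $(1+1/H)q+(1+H)W$. Therefore, for $z=(x,b_h^j(x))$,
$$T_h^j(x)\le(1+1/H)\,\mathbb E[T^j_{h+1}(x')\mid z]+8(H+2)\,\Xi_{h,j}(z).$$
Unrolling along $b^j$ gives $T_1^j(x_1)=\tilde O(H^2d\beta/N)$. Taking expectations in (6) under $b$ proves the claim at step $h+1$. ∎

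**Lemma 4 (From bands to Hellinger distance).** Let a law $F$ belong to a band whose intervals have width at most $s\le1$. There are grid laws $F^\downarrow$ and $F^\uparrow$ such that every law in the band lies stochastically between them, and
$$D^2(F,F^\uparrow)+D^2(F,F^\downarrow)=O(s\log(e/s)).$$

*Proof.* By symmetry it suffices to construct $F^\uparrow$. If $s>1/4$, take the point mass at $1$. Otherwise let $\theta=2\sqrt s$ and define
$$\gamma(u)=\sin^2\min\{\arcsin\sqrt u+\theta,\ \pi/2\}.$$
Let $S(t)=F([t,1])$, and give $F^\uparrow$ the survival function $\gamma(S(t))$ on the grid.

Let $S'$ be the survival function of another law in the band. The points $(\sqrt S,\sqrt{1-S})$ and $(\sqrt{S'},\sqrt{1-S'})$ lie on a quarter of the unit circle, at distance at most $\sqrt{2s}$. Their angles differ by at most $\theta$. Hence $S'\le\gamma(S)$.

Now map $u\in[0,1]$ to the largest grid point $t$ with $u\le S(t)$. This map sends the uniform law to $F$. It sends the law with distribution function $\gamma$ to $F^\uparrow$.

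In the variable $\alpha=\arcsin\sqrt u$, the uniform law has density $\sin2\alpha$. The other law has density $(\sin2(\alpha+\theta))_+$ and an atom of mass $\sin^2\theta$ at zero. The two densities differ by at most $2\theta$. By data processing,
$$D^2(F,F^\uparrow)\le\theta^2+\int_0^{\pi/2}\min\Big\{2\theta,\frac{4\theta^2}{\sin2\alpha}\Big\}\,d\alpha=O(\theta^2\log(e/\theta)).\qquad∎$$

The bound does not depend on the number of grid points. This is why the discretization costs no power of $1/\varepsilon$.

### B.3 Proof of Theorem 1

Fix a player $i$ and omit the index.

**The two value functions bracket the truth.** Every band contains the true law. By monotonicity of $\rho$ and $G$, backward induction gives
$$\underline V_h\le V_h^{\hat\pi}\le\overline V_h.$$
For a unilateral deviation $\pi'$ of player $i$, the same induction with the solver's guarantee gives
$$V_h^{\pi'}\le\overline V_h+(H-h+1)\varepsilon_{\sf eq}.$$
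Clipping preserves these inequalities because all true values lie in $[0,1]$. Writing $\Delta_h=\overline V_h-\underline V_h$, it remains to prove $\Delta_1(x_1)\le\varepsilon$.

**The bands are narrow under every policy.** Let $s_h(z)$ be the largest width among the final intervals of player $i$'s four families at step $h$. Each family is a chain, and one of its $J$ calls satisfies the conclusion of Lemma 2. Since $\nu_j$ takes the widest action,
$$\mathbb E_{x\sim\mathsf d_h}\max_as_h(x,a)=\tilde O(d^2/N).$$

We have $s\log(e/s)\le s\log(eN)+1/N$. So the Hellinger costs from Lemma 4, for both bands at $z$, add up to at most
$$c_h(z):=C\big(s_h(z)\log(eN)+1/N\big),$$
where $C$ is an absolute constant. Define $\Sigma_{H+1}=0$ and
$$\Sigma_h(x)=\max_a\big\{c_h(x,a)+\mathbb E[\Sigma_{h+1}(x')\mid x,a]\big\}.$$
By Lemma 3,
$$\Sigma_1(x_1)=\max_b\ \mathbb E_b\sum_hc_h(z_h)=\tilde O(H^4d^5/N).\tag{7}$$

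**Each backup provides a witness.** Let $k=H-h+1$ and $e_k=2(k+1)/m$. We claim that
$$\omega_k\big((\Delta_h(x)-e_k)_+\big)\le\Sigma_h(x)\quad\text{for all }x.\tag{8}$$
For $k=0$ this holds because $\Delta_{H+1}\le1/m$.

For $k\ge1$, choose the action $a$ that maximizes $\overline Q_h(x,a)-\underline Q_h(x,a)$. Let $P$ be the law of
$$(X,Y)=\big(\underline V_{h+1}(x'),\overline V_{h+1}(x')\big)$$
given $(x,a)$. Apply Lemma 4 to obtain $F^\uparrow$ for the law of $Y$ and $F^\downarrow$ for the law of $X$.

Define $P^+$ by drawing $Y\sim F^\uparrow$ and then drawing $X$ from $P(\cdot\mid Y)$. If that value of $Y$ has no mass under $P$, set $X=Y$. Define $P^-$ symmetrically from $F^\downarrow$. These constructions preserve the Hellinger distances between the marginals. Together with (1), this gives
$$D^2(P,P^+)+D^2(P,P^-)\le c_h(x,a),\qquad\Delta_h(x)\le\rho_{P^+}(Y)-\rho_{P^-}(X)+\frac2m.\tag{9}$$

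Replace $Y$ by $Y'=\max\{X,Y-e_{k-1}\}$. The resulting witness has gap at least $\Delta_h(x)-e_k$. Also $Y'-X=(\Delta_{h+1}(x')-e_{k-1})_+$ under $P$. By the induction hypothesis, its cost is at most $\Sigma_h(x)$. This proves (8) when $\Delta_h(x)>e_k$, and (8) is trivial otherwise.

**Choice of $N$.** Take $N=\tilde O(H^4d^5/\omega)$ large enough that (7) is less than $\omega$. By (8) and monotonicity of $\omega_H$,
$$\Delta_1(x_1)<e_H+\varepsilon/2\le\varepsilon.$$
Exploration uses at most $H^3J^2N$ episodes, and planning uses at most $4nHJ^2N$. Their sum is the stated bound. ∎

**Remark 1 (Unknown rewards).** Suppose the rewards at steps $h\le H$ are unknown, noiseless and linear in $\phi_h$. They are then determined on the span of the observed features. Spend $N$ more episodes at each step, drawing $x\sim\mathsf d_h$ and choosing an action outside the current span whenever there is one.

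The span grows at most $d$ times. So, with high probability, the states that still have such an action have $\mathsf d_h$-mass $\tilde O(d/N)$. At those states, play arbitrarily and set $\overline V=1$, $\underline V=0$ and $c_h=2$. The bracketing, (7) and (8) remain valid, so Theorem 1 is unchanged.

### B.4 Proofs of Theorem 2 and Corollary 1

**Lemma 5.** Let $\rho$ be a convex risk measure with $\Lambda<\infty$. For finitely supported laws $F,F'$ on $[0,1]$,
$$|\rho(F')-\rho(F)|\le2\sqrt\Lambda\,D(F,F').$$

*Proof.* Since $\rho(Y)-\rho(X)\le\rho(\max\{X,Y\})-\rho(X)$, the functional is $\sqrt\Lambda$-Lipschitz in $L^2$ on finitely valued variables in $[0,1]$. By approximation, we may assume that $F$ and $F'$ are the empirical laws of nondecreasing vectors $y,y'\in(0,1)^M$.

On $\mathbb R^M$ with the uniform measure, $\rho$ is symmetric, concave and nondecreasing. Let $\xi\ge0$ be a supergradient at $y$. For small $t>0$,
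$$t\,\mathbb E\xi^2\le\rho(y)-\rho(y-t\xi)\le t\sqrt{\Lambda\,\mathbb E\xi^2},$$
so $\mathbb E\xi^2\le\Lambda$. Let $\xi^*$ be the nonincreasing rearrangement of $\xi$, viewed as a function on $(0,1]$. Then $\xi^*(u)\le\sqrt{\Lambda/u}$.

Apply the supergradient inequality to the permutation of $y'$ that is ordered oppositely to $\xi$. The rearrangement inequality gives $\mathbb E\xi y\ge\mathbb E\xi^*y$. Writing $F$ and $F'$ also for the distribution functions, we obtain
$$\rho(F')-\rho(F)\le\mathbb E\,\xi^*(y'-y)=\int_0^1\!\int_{F'(t)}^{F(t)}\xi^*(u)\,du\,dt\le2\sqrt\Lambda\,\sup_t\big|\sqrt{F(t)}-\sqrt{F'(t)}\big|.$$
The supremum is at most $D(F,F')$ by data processing. Exchanging the two laws completes the proof. ∎

**Proof of Theorem 2.** *First inequality.* Put $a_0=0$ and $a_k=\Lambda(8+a_{k-1})$. We show by induction that $\Delta^2\le a_k\omega_k(\Delta)$ whenever $\omega_k(\Delta)$ is finite. By Lemma 5, a witness of finite cost has gap at most
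$$\sqrt\Lambda\Big(2D(P,P^+)+2D(P,P^-)+\sqrt{a_{k-1}\,\mathbb E_P\,\omega_{k-1}(Y-X)}\Big).$$
By Cauchy–Schwarz, the square of this quantity is at most $a_k$ times the cost. Finally, $a_H\le8H\Lambda^H$.

*Second inequality.* We first show that $\omega_1(\Delta)\le\pi^2\Delta^2$. Let $M=\lfloor1/\Delta\rfloor$. Consider the Bernoulli laws with means $\sin^2(l\pi/(2M))$, for $l=0,\dots,M$. Their risks increase from $0$ to $1$, so two consecutive risks differ by at least $\Delta$. Consecutive laws have Hellinger distance at most $\pi/(2M)\le\pi\Delta$.

Now fix $X\le Y$ with $g=\rho(Y)-\rho(X)>0$. Put $\xi=Y-X$ and $\Lambda'=g^2/\mathbb E\xi^2$. For $\Delta\le g$, concavity shows that the witness $(X,X+\Delta\xi/g)$, with $P^+=P^-=P$, has gap at least $\Delta$. Thus
$$\omega_k(\Delta)\le\mathbb E\,\omega_{k-1}(\Delta\xi/g).$$
By induction,
$$\omega_H(\varepsilon)\le\pi^2\varepsilon^2/\Lambda'^{\,H-1}\qquad\text{for }\varepsilon\le g^{H-1}.$$

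If $\Lambda<\infty$, choose $\Lambda'\ge(1-1/H)\Lambda$ and use $e\pi^2<27$. If $\Lambda=\infty$, let $\Lambda'\to\infty$. For CVaR and $\chi^2$ balls, take $Y=1$ and $X=1-\mathbf 1_E$ with $P(E)=1/\Lambda$. Then $g=1$ and $\Lambda'=\Lambda$. ∎

**Proof of Corollary 1.** Part (a) combines Theorems 1 and 2 with $\Lambda=1$.

For (b), skip exploration. Let $\nu_j$ be a point mass at a pair $z$ whose width is at least half the supremum. Lemma 2 gives $\sup_zc_h(z)=\tilde O(d^2/N)$. By (9) and Lemma 5,
$$\sup\Delta_h\le\sup\Delta_{h+1}+\sqrt{8\Lambda\sup c_h}+2/m.$$
So $N=\tilde O(H^2d^2\Lambda/\varepsilon^2)$ suffices, and the algorithm uses at most $4nHJ^2N$ samples.

For (c), let $b$ take the actions chosen in (9). Let $\tilde P_h$ be a worst-case kernel for $\underline V_{h+1}$. Then, for $z=(x,b_h(x))$,
$$\Delta_h(x)\le\mathbb E_{\tilde P_h(\cdot\mid z)}\Delta_{h+1}+\sqrt{8\Lambda c_h(z)}+2/m.$$
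Unroll under $\tilde P$ and apply Cauchy–Schwarz to the density ratios. This gives
$$\Delta_1(x_1)\le\varepsilon/2+\sqrt{8H\Lambda\Gamma\,\Sigma_1(x_1)},$$
and (7) finishes the proof. ∎

## Appendix C. Proofs of the Lower Bounds

Each proof constructs two uncontrolled processes and applies the following two-point argument.

**Lemma 6.** Suppose two uncontrolled processes have the same states, features and rewards, and their initial values differ by $\Delta>4\varepsilon$. Suppose the laws of $K$ independent trajectories are at total variation distance less than $1/3$. Add an initial action that exits and deterministically pays the midpoint of the two values. Then no learner using $K$ episodes succeeds on both problems.

*Proof.* Let $p$ be the probability with which the output policy enters the process. Its loss is $(1-p)\Delta/2$ in one problem and $p\Delta/2$ in the other. An $\varepsilon$-optimal policy therefore has $p>1/2$ in the first and $p<1/2$ in the second.

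The learner can be simulated from $K$ independent trajectories. If it succeeded on both problems, their laws would be at total variation distance at least $1/3$. ∎

### C.1 Proof of Theorem 3

Put $\kappa=1/(200HK)$, so that $\omega_H(5\varepsilon)<\kappa$. Define levels
$$\kappa_l=(\kappa/H)(1+1/H)^l,\qquad l=0,\dots,L,$$
where $L$ is the first index with $\kappa_L>2$. Then $L=O(H\log(2HK))$.

**Construction.** We build a reference process $M$ and two processes $M^+,M^-$, proceeding forward in time. Each step has finitely many states. They are labeled by pairs $(u,v)$ with $0\le u\le v\le1$. The state $(u,v)$ will have value $u$ in $M^-$ and value $v$ in $M^+$. The initial state is $(0,5\varepsilon)$.

A diagonal state $(v,v)$ pays $v$ and moves to $(0,0)$. At step $H+1$ its terminal reward is $v$.

Consider the off-diagonal states at step $h$, and let $k=H-h+1$. Assign $(u,v)$ to the least level $l$ with $\omega_k(v-u)<\kappa_l$. For each occupied level, choose one witness whose cost is below $\kappa_l$ and whose gap is at least the largest difference $v-u$ assigned to that level. Regard its three measures as laws of the pair $(X,Y)$. This does not increase the cost.

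Move any mass of $P^+$ outside the support of $P$ from $(X,Y)$ to $(Y,Y)$. Move any such mass of $P^-$ to $(X,X)$. This preserves the gap and cannot increase either Hellinger distance. When $k=1$, finite cost forces $P$ to be supported on the diagonal. So all terminal states are diagonal.

From $(u,v)$, the three processes use the kernels
$$\lambda P+(1-\lambda)\delta_{(0,0)},\qquad\lambda P^\pm+(1-\lambda)\delta_{(0,0)},$$
built from the witness of its level. The gap of these mixed measures is zero at $\lambda=0$ and at least $v-u$ at $\lambda=1$. By continuity along mixtures, we can choose $\lambda$ so that it equals $v-u$. Give the state the reward
$$v-\rho_{\lambda P^++(1-\lambda)\delta_{(0,0)}}(Y).$$
Backward induction shows that its values in $M^-$ and $M^+$ are $u$ and $v$.

At each step, every kernel is a mixture of at most $L+2$ probability measures. The mixture weights are the same in $M^+$ and $M^-$. Taking these weights as features gives Assumption 1. The exit action of Lemma 6 pays $5\varepsilon/2$ and moves to $(0,0)$, so it fits the same features.

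**The processes are hard to distinguish.** Let $\Theta_h(u,v)$ be the expected sum, under $M$ from step $h$ onward, of the squared Hellinger distances from its kernel to those of $M^+$ and $M^-$. We claim that
$$\Theta_h(u,v)\le(1+1/H)^k\big(\omega_k(v-u)+k\kappa_0\big).$$
Diagonal states have $\Theta_h=0$. At other states, convexity of $D^2$ and the induction hypothesis give
$$\Theta_h(u,v)\le(1+1/H)^{k-1}\big(\kappa_l+(k-1)\kappa_0\big).$$
Minimality of $l$ gives $\kappa_l\le\kappa_0+(1+1/H)\omega_k(v-u)$, which proves the claim. In particular, $\Theta_1(0,5\varepsilon)\le2e\kappa$.

For $t=0,\dots,H$, consider the trajectory law that follows $M$ for the first $t$ transitions and $M^+$ afterward. The squared Hellinger distance between consecutive laws is the corresponding one-step term, averaged under $M$. Do the same for $M^-$. The triangle inequality and Cauchy–Schwarz give
$$D^2(M^+,M^-)\le2H\,\Theta_1(0,5\varepsilon)\le4eH\kappa.$$
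For $K$ independent trajectories, the total variation distance is at most $\sqrt{4eHK\kappa}<1/4$. Lemma 6 applies. ∎

### C.2 Proof of Proposition 1

Choose $X\le Y$ such that $\xi=Y-X$ and $g=\rho(Y)-\rho(X)$ satisfy $g^2\ge\Lambda'\,\mathbb E\xi^2>0$. Coherence implies superadditivity, so $\rho(-\xi)\le-g$.

Let $\varrho(p)$ be the risk of a Bernoulli variable with mean $p$. By Lemma 5, $\varrho$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. Since it rises from $0$ to $1$, it has a derivative $2c_0>0$ at some $p_0\in(0,1)$.

The first $H-1$ transitions draw independent copies of $\xi$, and the state records their product $\Pi$. Since $\xi$ is finitely valued, this takes polynomially many states. The last transition produces a Bernoulli terminal reward. Its mean is $p_0$ in $M^+$ and $p_0-\eta\Pi$ in $M^-$.

The value of $M^+$ is $\varrho(p_0)$. For small $\eta$, the value of $M^-$ at step $H$ is at most $\varrho(p_0)-c_0\eta\Pi$. By monotonicity and homogeneity, its initial value is at most $\varrho(p_0)-c_0\eta g^{H-1}$.

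Take $\eta=5\varepsilon/(c_0g^{H-1})$. The squared Hellinger distance between the trajectory laws is
$$O(\eta^2\,\mathbb E\Pi^2)=O(\varepsilon^2/\Lambda'^{\,H-1}),$$
with constants depending only on $\rho$. Apply Lemma 6, paying the exit reward at the end. ∎

### C.3 Proof of Theorem 4

Both $\rho$ and the expectation are translation equivariant and $1$-Lipschitz in the supremum norm. Hence they disagree on some $Z$ that takes finitely many rational values in $[0,R]$, for an integer $R\ge1$. Put
$$\zeta=\tfrac12|\rho(Z)-\mathbb EZ|,\qquad T=\lfloor(H-1)/(3R)\rfloor.$$

Both processes begin with $T$ blocks of $R$ steps. The transition into a block draws an independent copy $Z_t$, and each step of that block pays $Z_t/R$. The state records $Z_t$ and the running sum, which requires $O_\rho(H)$ states.

Let $S=\sum_{t\le T}Z_t$, and let $S'$ be the projection of $S$ onto the interval
$$I=\big[T(\mathbb EZ-\zeta),\ T(\mathbb EZ+\zeta)\big].$$
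A deterministic final phase of $2TR$ steps follows. The first process moves to a path that pays $TR$ in total. The second moves to a path that pays $TR+S'-S\in[0,2TR]$. Payments are spread evenly, so all rewards lie in $[0,1]$. Both processes contain all these paths, and their transitions differ only when $S\notin I$.

By translation equivariance, the first process has value $TR+T\rho(Z)$. In the second, every trajectory has total reward in $TR+I$. By monotonicity, its value lies in that interval too. The two values therefore differ by at least $\zeta T$.

Hoeffding's inequality gives
$$\Pr(S\notin I)\le2e^{-2\zeta^2T/R^2}.$$
So the laws of $K$ trajectories are within total variation distance $2Ke^{-2\zeta^2T/R^2}$. Apply Lemma 6, spreading the exit payment evenly over the episode. Success with $\varepsilon<\zeta T/4$ requires
$$K\ge\tfrac16e^{2\zeta^2T/R^2}.$$

Finally, add a fixed bounded regularizer. Actions matter only at the first step, so its optimal contribution at later steps is the same on every path. It can therefore reduce the loss in Lemma 6 by at most its oscillation, which is negligible compared with $\zeta T$. ∎

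## References

- Agarwal, Kakade, Krishnamurthy, Sun (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*.
- Chen, Du, Hu, Wang, Wu, Huang (2024). Provably efficient iterated CVaR reinforcement learning with function approximation and human feedback. *ICLR*.
- Cisneros-Velarde, Koyejo (2023). Finite-sample guarantees for Nash Q-learning with linear function approximation. *UAI*.
- Donoho, Liu (1991). Geometrizing rates of convergence, II. *Annals of Statistics*.
- Du, Wang, Huang (2023). Provably efficient risk-sensitive reinforcement learning: Iterated CVaR and worst path. *ICLR*.
- Fei, Yang, Chen, Wang, Xie (2020). Risk-sensitive reinforcement learning: Near-optimal risk-sample tradeoff in regret. *NeurIPS*.
- Foster, Kakade, Qian, Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Gai, Shi (2026). Taming the curses of multiagency in robust Markov games with large state space through linear function approximation. arXiv:2605.03125.
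- Gonzales, Horwitz, Mazumdar, Ratliff (2026). Strategically robust multi-agent reinforcement learning with linear function approximation. arXiv:2603.09208.
- He, Liu, Wang, Xu (2025). Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. *ICML*.
- He, Zhou, Zhang, Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.
- Jin, Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Keramati, Dann, Tamkin, Brunskill (2020). Being optimistic to be conservative: Quickly learning a CVaR policy. *AAAI*.
- Lam, Verma, Low, Jaillet (2023). Risk-aware reinforcement learning with coherent risk measures and non-linear function approximation. *ICLR*.
- Liang, Luo (2024). Regret bounds for risk-sensitive reinforcement learning with Lipschitz dynamic risk measures. *AISTATS*.
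- Liu, Xu (2024). Distributionally robust off-dynamics reinforcement learning: Provable efficiency with linear function approximation. *AISTATS*.
- Lu, Zhong, Zhang, Blanchet (2024). Distributionally robust reinforcement learning with interactive data collection: Fundamental hardness and near-optimal algorithm. *NeurIPS*.
- Mazumdar, Panaganti, Shi (2025). Tractable multi-agent reinforcement learning through behavioral economics. *ICLR*. Preprint version: arXiv:2406.14156.
- Mhammedi, Block, Foster, Rakhlin (2023). Efficient model-free exploration in low-rank MDPs. *NeurIPS*.
- Ruszczyński (2010). Risk-averse dynamic programming for Markov decision processes. *Mathematical Programming*.
- Wagenmaker, Chen, Simchowitz, Du, Jamieson (2022). First-order regret in reinforcement learning with linear function approximation: A robust estimation approach. *ICML*.
- Xu, Gao, He (2023). Regret bounds for Markov decision processes with recursive optimized certainty equivalents. *ICML*.
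- Zanette, Wainwright (2022). Stabilizing Q-learning with linear architectures for provably efficient learning. *ICML*.
- Zhang, Mazumdar (2026). Provably convergent actor-critic for MARL through risk-aversion. arXiv:2602.12386.
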